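# Extra Support Points of Maximum Likelihood in Upgraded Exponential Family Mixtures

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ from a distribution $\eta$ on $\mathbb R^d$ is combined with $m$ values that are modelled as an exponential family mixture over $\eta$, but may in fact be arbitrary. We determine the interior parameter points, other than the direct observations, at which the maximum likelihood estimator can put mass. The answer is given by the Bose–Einstein formula. In a compact interior region where $\eta$ has a continuous positive density, such points become possible when $m$ reaches the order $n^2/\log n$, $n\log n$, or $n$, for $d=1$, $d=2$, or $d\ge3$; we find the constants. If $d=3$ and $m\le cn\log n$, the region eventually contains at most $C(1+m/n)$ of them. For the normal kernel and suitably chosen values it contains order $m$ of them once $m\ge Cn\log n$ if $d=3$, and once $m\ge Cn$ if $d\ge4$.

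*Key words and phrases:* mixture model, maximum likelihood, support, misspecification, condensation.

## 1. Introduction

In an upgraded mixture model one has direct observations $z_1,\dots,z_n$ from an unknown distribution $\eta$, and indirect observations $x_1,\dots,x_m$ from the density $p(x\mid\eta)=\int p(x\mid z)\,d\eta(z)$, with a known kernel. A maximum likelihood estimator $\tilde\eta$ is a probability measure at which

$$\eta\to\prod_{i=1}^m p(x_i\mid\eta)\prod_{j=1}^n\eta\{z_j\}$$

attains a finite maximum. Under a compactness condition, van der Vaart and Wellner [12] proved that $\tilde\eta$ exists and can be chosen with between $n$ and $m+n$ support points. The direct observations account for $n$ of these. We ask when the other $m$, the *extra* support points, are really used.

The bound in [12] holds for arbitrary $x_1,\dots,x_m$, and we keep that generality. Our upper bounds therefore apply however badly the kernel is misspecified. The kernel is an exponential family with a $d$-dimensional parameter. Section 2 shows that an interior point $u$ is an extra support point for some $x_1,\dots,x_m\in\mathbb R^d$ if and only if

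$$\sum_{j=1}^n\frac1{e^{\kappa(u,z_j)}-1}<m,$$

where $\kappa$ is the Kullback–Leibler divergence.

Next let the $z_j$ be a random sample, and count the extra support points in a compact interior region $K$ on which $\eta$ has a continuous positive density. Suppose that $m/n$ tends to a large constant $\rho$. With probability tending to one, the worst case over $x_1,\dots,x_m$ is as follows, the lower bounds being for the normal location kernel.

| Dimension | Extra support points in $K$ |
|---|---|
| $d\le2$ | none |
| $d=3$ | between $c\rho/\log\rho$ and $C\rho$ |
| $d\ge4$ | at least $cm$ |

Thus up to dimension three the direct observations limit the number of extra points, whatever the other data are. From dimension four onwards the bound $m$ has the right order. Dimension three changes sides at $m\asymp n\log n$, where the worst case for the normal kernel jumps from $O(\log n)$ to order $n\log n$. The main tool for $d=3$ is an inequality that bounds the number of zeros of a nonnegative analytic function by the integral of its reciprocal. We do not close the gap of a factor $\log\rho$ in the table, and the counts say nothing about points outside $K$.

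Efficient estimation in the correctly specified model has been studied by Bickel and Ritov [1] and van der Vaart [11]. For pure mixtures the general bound on the support is due to Lindsay [8]. Polyanskiy and Wu [10] used Jensen's formula to show that, for univariate normal mixtures, bounded data give boundedly many atoms. Polyanskiy and Sellke [9] showed that this fails for every $d\ge2$, by placing the data near a sphere; our lower bound starts from the same idea. See Han, Shen, and Wu [5] for recent work on sparsity in the multivariate case.

Grendár and Špitalský [4] study mass outside the sample for constrained multinomial likelihoods. A distinction between $d\le2$ and $d\ge3$, caused as here by the integrability of $|z|^{-2}$, is known for the singular part of a maximum entropy spectral estimate; see Lang and McClellan [7] and Ringh, Karlsson, and Lindquist [13]. There the number of atoms is controlled by the number of moment constraints, whereas our bound for $d=3$ stays finite as $m,n\to\infty$ in proportion.

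## 2. Location of the Support

Let $p(x\mid z)=e^{z\cdot x-A(z)}$ be an exponential family with respect to a measure on $\mathbb R^d$ that is not carried by a hyperplane. Let $\mathscr Z$ be its natural parameter space, assumed to have nonempty interior. In this section $x_i\in\mathbb R^d$ and $z_j\in\mathscr Z$ are fixed. Put $N=m+n$, and write $\gamma f=\int f\,d\gamma$.

Given a maximum likelihood estimator $\tilde\eta$, let $\nu$ be its restriction to the complement of $\{z_1,\dots,z_n\}$. An *extra support point* is a point of the support of $\nu$ that is interior to $\mathscr Z$. Define

$$F(z)=\frac1N\sum_{i=1}^m\frac{p(x_i\mid z)}{p(x_i\mid\tilde\eta)},\qquad V=1-F.$$

The following is the usual gradient condition (cf. [8]).

**LEMMA 2.1.** *The function $V$ is nonnegative, is positive at each $z_j$, and vanishes $\nu$-almost everywhere and at every extra support point. Moreover,*

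$$\tilde\eta=\frac1N\sum_{j=1}^n\frac{\delta_{z_j}}{V(z_j)}+\nu.\tag{2.1}$$

*Proof.* Differentiating the log likelihood along $(1-t)\tilde\eta+t\delta_z$ at $t=0$ gives

$$NF(z)+\sum_{j=1}^n\frac{1\{z=z_j\}}{\tilde\eta\{z_j\}}\le N.\tag{2.2}$$

The left side has $\tilde\eta$-integral $m+n$, so equality holds $\tilde\eta$-almost everywhere, in particular at each $z_j$. Finally, $V$ is continuous on the interior of $\mathscr Z$. ∎

For interior $u$ set

$$\kappa(u,z)=A(z)-A(u)-(z-u)\cdot\nabla A(u),$$

$$\beta(u,z)=\frac1{e^{\kappa(u,z)}-1},\qquad B(u)=\sum_{j=1}^n\beta(u,z_j).$$

**THEOREM 2.2.** *If $u$ is an extra support point of $\tilde\eta$, then $V\le1-e^{-\kappa(u,\cdot)}$ and*

$$0<\nu(\mathscr Z)\le\frac{m-B(u)}N.$$

*Conversely, if $u$ is interior, $B(u)<m$, and $x_1=\dots=x_m=\nabla A(u)$, then the maximum likelihood estimator exists, is unique, and has $\nu=N^{-1}(m-B(u))\delta_u$.*

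*Proof.* At an extra support point we have $F(u)=1$ and $\nabla F(u)=0$. Hence the numbers $\lambda_i=p(x_i\mid u)/(Np(x_i\mid\tilde\eta))$ sum to one, and $\sum\lambda_ix_i=\nabla A(u)$. By Jensen's inequality

$$F(z)=\sum_i\lambda_ie^{(z-u)\cdot x_i-A(z)+A(u)}\ge e^{-\kappa(u,z)}.$$

Thus $1/V(z_j)\ge1+\beta(u,z_j)$, and the first assertion follows on taking total masses in (2.1).

In the converse, $p(x_i\mid z)=p(x_i\mid u)e^{-\kappa(u,z)}$. Moving all mass outside $\{z_1,\dots,z_n\}$ to $u$ does not lower the likelihood, so a maximizer exists by compactness of a simplex. For any maximizer, $F=\theta e^{-\kappa(u,\cdot)}$ with $\theta\le1$. If $\theta<1$, then $\nu=0$, and (2.1) has total mass less than $(n+B(u))/N<1$. So $\theta=1$. Now $V$ vanishes only at $u$, and (2.1) determines $\tilde\eta$. ∎

*Note.* In the converse, $N\tilde\eta$ gives each $z_j$ one unit for itself and a further $1/(e^{\kappa(u,z_j)}-1)$ units. This is the Bose–Einstein occupation number of a state of energy $\kappa(u,z_j)$. Whatever part of the $m$ units does not fit condenses at $u$. For a discrete family $\nabla A(u)$ need not be a possible observation, and then only the first assertion is relevant.

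*Note.* Suppose that the model is correct, the consistency theorem of [12] applies, and $m,n\to\infty$ with $m/n$ bounded. Then, almost surely, extra support points cannot accumulate at an interior point of $\mathscr Z$ in the support of $\eta$. Otherwise Theorem 2.2 and (2.1) would make $\tilde\eta$ at least twice the empirical distribution on a small ball around that point, infinitely often, while both converge weakly to $\eta$. So in this regime extra points in such a region signal misspecification.

## 3. The Critical Sample Size

From now on $Z_1,Z_2,\dots$ are independent with law $\eta$, and $B_n$ is the function $B$ formed from the first $n$. Let $K$ be a compact subset of the interior of $\mathscr Z$ that is the closure of a nonempty open set. Assume that $\eta$ has a continuous, strictly positive density $g$ on a neighbourhood of $K$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on the kernel, $K$, and $\eta$.

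By Theorem 2.2, an extra support point in $K$ is possible if and only if $m$ exceeds

$$m_n^*=\min_{u\in K}B_n(u).$$

Put $\Gamma=\nabla^2A$ and $h=\min_K g/\sqrt{\det\Gamma}$.

**THEOREM 3.1.** *In probability, as $n\to\infty$,*

$$\frac{m_n^*}{n^2/\log n}\to2\pi h^2\quad(d=1),\qquad\frac{m_n^*}{n\log n}\to2\pi h\quad(d=2),$$

$$\frac{m_n^*}n\to\min_{u\in K}\int\beta(u,z)\,d\eta(z)\in(0,\infty)\quad(d\ge3).$$

*Proof.* Fix a small compact neighbourhood $U$ of $K$. Uniformly in $u\in K$, we have $\kappa(u,z)\sim\frac12(z-u)'\Gamma(u)(z-u)$ as $z\to u$. Also $\kappa(u,z)\asymp|z-u|^2$ for $z\in U$, and by convexity $\kappa(u,z)\ge c$ for $z\notin U$. With $v_d$ the volume of the unit ball, it follows that uniformly in $u\in K$

$$\eta\{z:\beta(u,z)>t\}\sim v_d\Big(\frac2t\Big)^{d/2}\frac{g(u)}{\sqrt{\det\Gamma(u)}},\qquad t\to\infty.\tag{3.1}$$

*Case 1. $d\ge3$.* By (3.1), the continuous functions $u\to\int\beta\wedge M\,d\eta$ converge uniformly on $K$ to $\int\beta\,d\eta$ as $M\to\infty$. The uniform law of large numbers for $\beta\wedge M$ gives the lower bound. The ordinary law at a minimizing $u$ gives the upper bound.

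*Case 2. $d=2$.* At a point $u$ where $h$ is attained, (3.1) is asymptotic to $2\pi h/t$. Truncation at $n\log n$ and Chebyshev's inequality give $B_n(u)/(n\log n)\to2\pi h$ in probability.

For the lower bound put $M=n^{1-\varepsilon}$ and

$$S(u)=\sum_j(\beta(u,Z_j)\wedge M)1_U(Z_j)\le B_n(u).$$

By (3.1), $ES(u)\ge(1-2\varepsilon)2\pi hn\log n$ for all $u\in K$ and large $n$. Chernoff's bound gives $P(S(u)\le(1-\varepsilon)ES(u))\le e^{-n^\varepsilon}$ for large $n$. Since $S$ is Lipschitz with constant $Cn^3$, a union bound over an $n^{-3}$-net completes the argument.

*Case 3. $d=1$.* By (3.1), uniformly in $u\in K$,

$$\int(1-e^{-\lambda\beta})\,d\eta\ge(2+o(1))h\sqrt{2\pi\lambda},\qquad\lambda\downarrow0.$$

Take $t=(1-\varepsilon)2\pi h^2n^2/\log n$ and $\lambda=2\pi h^2n^2/t^2$. Then

$$P(B_n(u)\le t)\le e^{\lambda t}Ee^{-\lambda B_n(u)}\le n^{-1/(1-\varepsilon)+o(1)}.$$

With probability tending to one, therefore, $B_n>t$ on a net in $K$ of mesh $1/(n\log n)$. If $B_n(u)\le n^2$, then all $|Z_j-u|\ge c/n$. Since $|\partial_u\log\beta(u,z)|\le C/|z-u|$ for $z\in U$, the nearest net point $u'$ then satisfies

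$$B_n(u')\le(1+C/\log n)B_n(u)+Cn.$$

This proves the lower bound.

For the upper bound let $g_0,\Gamma_0$ be the values of $g,\Gamma$ at a point where $h$ is attained. Choose a short interval $J\subset K$ near this point such that

$$g(z)\le(1+\varepsilon)g_0,\qquad\beta(u,z)\le\frac{2(1+\varepsilon)}{\Gamma_0|z-u|^2},\qquad u,z\in J.$$

By Poissonization, with probability tending to one the $Z_j$ in $J$ are contained in a homogeneous Poisson process of intensity $\ell=(1+\varepsilon)^2ng_0$. For this process on the whole line, $\sum_\xi|\xi-u|^{-2}$ has Laplace transform $e^{-2\ell\sqrt{\pi\lambda}}$. It is thus distributed as $2\pi\ell^2/Y^2$, with $Y$ standard normal, and is at most $\pi\ell^2/((1-\varepsilon)\log n)$ with probability $n^{-1+\varepsilon+o(1)}$.

Divide $J$ into equal intervals of length $w\asymp n^{-1+\varepsilon/2}$. For each, take $u$ to be the midpoint and restrict the sum to that interval. These order $n^{1-\varepsilon/2}$ sums are independent, so with probability tending to one some sum obeys the stated bound.

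Also with probability tending to one, every interval of length $w$ contains at most $Cnw$ of the $Z_j$ in $U$. The points outside the successful interval then add only $O(n/w)=o(n^2/\log n)$ to $B_n(u)$. Let $\varepsilon\downarrow0$. ∎

## 4. The Number of Support Points in Dimension Three

The assumptions of Section 3 remain in force.

**THEOREM 4.1.** *Let $d=3$. There are $c,C>0$ such that almost surely, for all sufficiently large $n$, the following holds. For every $m\le cn\log n$ and all $x_1,\dots,x_m\in\mathbb R^3$, every maximum likelihood estimator has at most $C(1+m/n)$ extra support points in $K$.*

By (2.1), $\sum_j1/V(Z_j)\le N$. The next lemma converts a bound of this type into a count. Its rescaling and its reduction to fewer variables are in the spirit of the decomposition of nonnegative functions by Fefferman and Phong [3].

**LEMMA 4.2.** *Let $K\subset\mathbb R^3$ be compact. Let $V$ be holomorphic with $|V|\le M$ on the $r$-neighbourhood of $K$ in $\mathbb C^3$, and nonnegative on the set $U$ of real points of this neighbourhood. There are $c_0,C_0>0$, depending only on $r$ and $M$, such that if $0<\varepsilon<1/2$ and*

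$$J:=\int_U\frac{dz}{V(z)+\varepsilon}\le c_0\log\frac1\varepsilon,$$

*then $V$ has at most $C_0J$ zeros in $K$.*

*Proof.* Since $J$ is bounded below, a small $c_0$ forces $\varepsilon$ to be small. Rescaling $z$ and $V$, we may take $r=10$ and $M=1$. All constants below are then absolute.

Let $u\in K$ be a zero. In suitable orthonormal coordinates centred at $u$,

$$V=Q+P+O(|z|^4),\qquad Q(z)=a_1^2z_1^2+a_2^2z_2^2+a_3^2z_3^2,$$

for complex $|z|\le2$. Here $1\ge a_1\ge a_2\ge a_3\ge0$, and $P$ is a homogeneous cubic. From $V(z)\ge0$ and $V(-z)\ge0$ we obtain, for real $|z|\le2$,

$$|P(z)|\le Q(z)+C|z|^4.\tag{4.1}$$

*Step 1. We have $a_2>\varepsilon^{1/8}$.* Suppose not, and put $s=|(z_2,z_3)|$. On the set where $\varepsilon^{1/8}\le s\le1$ and $|z_1|\le s^2$, (4.1) gives $V+\varepsilon\le Cs^4$. Hence $J\ge c\int_{\varepsilon^{1/8}}^1ds/s$, which contradicts the hypothesis if $c_0$ is small.

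*Step 2. Reduction to one variable.* Write $a=a_2$ and

$$W(y)=a^{-4}V(a^2y_1/a_1,\ ay_2,\ ay_3).$$

The point $z$ corresponding to $y$ satisfies $|z|\le a|y|$. The quadratic part of $W$ is $y_1^2+y_2^2+(a_3/a)^2y_3^2$. By (4.1) its cubic part is bounded on the real unit cube, and so has bounded coefficients. Thus $|W|\le C_1$ on the complex unit polydisc.

Write $y=(y',t)$ with $y'=(y_1,y_2)$, and let $\nabla'$ be the gradient in $y'$. By Cauchy's estimates there is an absolute $\tau>0$ such that, for complex $|t|\le\tau$, the map $y'\to y'-\frac12\nabla'W(y',t)$ is a contraction of the ball $|y'|\le\tau$. Its fixed point $\gamma(t)$ is the only solution of $\nabla'W=0$ in this ball. It is holomorphic in $t$, real for real $t$, and satisfies $|\gamma(t)|\le|t|$.

The function $\psi(t)=W(\gamma(t),t)$ is holomorphic and bounded by $C_1$. For real $|t|,|v|\le\tau$,

$$W(\gamma(t)+v,t)\le\psi(t)+C|v|^2.\tag{4.2}$$

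*Step 3. Nearby zeros of $V$ are zeros of $\psi$.* Applying (4.1) on the ball of radius $a_1$ shows that the coefficients of $P$ are $O(a_1)$. Let $z$ be a real zero of $V$ with $|z|\le\sigma a$, where $\sigma\le\tau/8$ is a small absolute constant. Then $\nabla V(z)=0$, and in particular

$$0=2a_1^2z_1+O(a_1|z|^2).$$

Consequently $|y_1|=a_1|z_1|/a^2\le C\sigma^2\le\sigma$, and also $|y_2|,|y_3|\le\sigma$. So $y=(\gamma(t),t)$ with $|t|\le\sigma$ and $\psi(t)=0$.

*Step 4. The local count.* Let $D_u$ be the real ball of radius $\sigma a/5$ around $u$. It contains the image of the tube

$$\{(\gamma(t)+v,t):|t|,|v|\le\sigma/20\}.$$

The Jacobian of $y\to z$ is $a^4/a_1\ge a^4$, and $\varepsilon/a^4\le\sqrt\varepsilon$ by Step 1. Let $\Psi$ be the maximum of $\psi$ on $[-\sigma/20,\sigma/20]$, attained at $t_0$. Integrating over the planar variable $v$ and using (4.2),

$$J_u:=\int_{D_u}\frac{dz}{V+\varepsilon}\ge c\log\Big(1+\frac c{\Psi+\sqrt\varepsilon}\Big).$$

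If $\Psi\le\sqrt\varepsilon$, this again contradicts the hypothesis for small $c_0$. Hence $\Psi>\sqrt\varepsilon$, and $J_u\ge c\log(C_1/\Psi)$.

By Jensen's formula on the disc of radius $\tau/2$ around $t_0$, the function $\psi$ has at most $\log_2(C_1/\Psi)$ zeros within $\tau/4$ of $t_0$. These include all zeros with $|t|\le\sigma$. By Step 3, the ball $5D_u$ contains at most $CJ_u$ zeros of $V$.

*Step 5. Covering.* By Vitali's covering lemma there is a disjoint subfamily of the balls $D_u$ whose fivefold enlargements cover all zeros in $K$. The number of these zeros is therefore at most $C\sum J_u\le CJ$. ∎

*Proof of Theorem 4.1.* The Laplace transform $e^A$ is holomorphic and has no zeros on a complex neighbourhood of $K$. On a slightly smaller neighbourhood,

$$|F(z+iw)|\le F(z)\,\big|e^{A(z)}/e^{A(z+iw)}\big|\le C,$$

since $F(z)\le1$. Thus $V$ satisfies the assumptions of Lemma 4.2 with $r$ and $M$ that do not depend on the data. If $r$ is small, then on a neighbourhood of the closure of $U$ the function $V$ is uniformly Lipschitz and $g$ is bounded below.

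Partition $\mathbb R^3$ into cubes of side $\varepsilon=n^{-1/4}$. By Chernoff's bound and the Borel–Cantelli lemma, almost surely for large $n$ every cube meeting $U$ contains at least $cn\varepsilon^3$ of the $Z_j$. If $z$ and $Z_j$ lie in the same cube, then $V(Z_j)\le V(z)+C\varepsilon$. Therefore

$$\int_U\frac{dz}{V+\varepsilon}\le\frac Cn\sum_{j=1}^n\frac1{V(Z_j)}\le\frac{CN}n.$$

For $m\le cn\log n$, with $c$ small and $n$ large, the right side is below $c_0\log(1/\varepsilon)$. Apply Lemmas 4.2 and 2.1. ∎

## 5. Examples

Both examples use the normal location kernel $p(x\mid z)=e^{x\cdot z-|z|^2/2}$, for which a maximum likelihood estimator exists by [12, Theorem 2.1 and Lemma 2.2].

**EXAMPLE 1 (Data on a Circle).** Let $K$ and $\eta$ be as in Section 3, and let $m$ depend on $n$.

**THEOREM 5.1.** *There are $c,C>0$ such that, with probability tending to one, there exist $x_1,\dots,x_m$, depending on $Z_1,\dots,Z_n$, for which every maximum likelihood estimator has at least*

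(i) *$cm$ extra support points in $K$, if $d\ge4$ and $m\ge Cn$;*

(ii) *$cm$ extra support points in $K$, if $d=3$ and $m\ge Cn\log n$;*

(iii) *$c\rho/\log\rho$ extra support points in $K$, if $d=3$ and $\rho=m/n\ge C$.*

The $x_i$ will be the nodes of a quadrature formula, obtained by the topological method of Bondarenko, Radchenko, and Viazovska [2] and Kane [6]. Write $\langle\cdot\rangle$ for the average over the circle.

**LEMMA 5.2.** *Let $G$ be continuous and $P$ twice continuously differentiable on the circle. Suppose that $\langle G\rangle=1$, that $G$ and $P$ take values in $[1/M,M]$, and that $|P'|,|P''|\le M$. There is $c>0$, depending only on $M$, such that for every $m\ge1/c$ there are $\theta_1,\dots,\theta_m$ and $\lambda\in[1/M,M]$ with*

$$\frac1m\sum_{i=1}^m\frac{T(\theta_i)}{P(\theta_i)}=\lambda\langle GT\rangle\tag{5.1}$$

*for all trigonometric polynomials $T$ of degree at most $cm$.*

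*Proof.* Constants here depend only on $M$. Let $\mathscr V$ be the space of functions $f=T/P$, with $T$ real, of degree at most $L$, and $\langle GT\rangle=0$. Each such $f$ has a zero, so $\|f\|=\int|f'|$ is a norm that dominates $\sup|f|$. Bernstein's inequality $\int|T''|\le L\int|T'|$ gives $\int|f''|\le CL\|f\|$.

Divide the circle into $m$ arcs of equal mass under $GP\,d\theta$, and choose a point $\alpha_i$ in each. The arcs have length of order $1/m$. Let $\|f\|=1$. Comparing values at $\alpha_i$ with averages over the arcs gives

$$\sum_if(\alpha_i)\ge-1,\qquad\sum_i|f'(\alpha_i)|\ge m/C-CL\ge2bm,$$

for a constant $b>0$, provided $L/m$ is small.

Take a continuous $\chi$ with $|\chi|\le1$ and $t\chi(t)\ge|t|-b$. For any $f\in\mathscr V$ put

$$\theta_i(f)=\alpha_i+\frac2{bm}\chi(f'(\alpha_i)).$$

The arcs of radius $2/(bm)$ around the $\alpha_i$ have bounded overlap. So, for $\|f\|=1$, Taylor's formula yields

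$$\sum_if(\theta_i(f))\ge-1+2-\frac Cm\int|f''|\ge1-\frac{CL}m>0$$

if $L/m$ is small enough.

The continuous map $f\to\sum_i\delta_{\theta_i(f)}$ from $\mathscr V$ to its dual thus pairs positively with $f$ on the unit sphere. By Brouwer's theorem it has a zero. The corresponding nodes satisfy (5.1) whenever $\langle GT\rangle=0$. Applying this to $T-\langle GT\rangle$ gives the general case, with $\lambda=m^{-1}\sum1/P(\theta_i)$. ∎

*Proof of Theorem 5.1.* After a translation the origin is interior to $K$. Use coordinates $z=(s\cos\varphi,s\sin\varphi,z'')$ and put $y(\theta)=R(\cos\theta,\sin\theta,0)$. In terms of the modified Bessel functions, the Fourier coefficients of $\theta\to p(y(\theta)\mid z)$ are

$$e_l(z)=e^{-|z|^2/2}I_l(Rs)e^{-il\varphi}.$$

They are bounded and Lipschitz in $z$, uniformly in $l$.

*Step 1. A target for $F$.* Let $\omega(s)=e^{-s^2/2}I_0(Rs)$. By the product formula for $I_0$, the function $\log\omega$ is strictly concave in $s^2$, with derivative $R^2/4-1/2$ at zero. So for $R>\sqrt2$ it has a unique, nondegenerate maximum at some $r>0$, and $r\to0$ as $R\downarrow\sqrt2$. Fix $R$ so that the ball of radius $3r$ lies in $K$.

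For an integer $k$ let $G(\theta)=1+\frac12\cos k\theta$ and

$$H(z)=\langle G\,p(y(\cdot)\mid z)\rangle=e^{-|z|^2/2}\big(I_0(Rs)+\tfrac12I_k(Rs)\cos k\varphi\big).$$

Put $F_k=H/\max H$. As $k\to\infty$, the function $e^{-s^2/2}I_k(Rs)$ tends to zero uniformly, together with its first two derivatives. Hence for $k\ge k_0$ the function $\omega(s)+\frac12e^{-s^2/2}I_k(Rs)$ has a unique maximum at a point $r_k\to r$, with a quadratic decrease that is uniform in $k$.

Moreover, $I_l(Rs)\ge(Rs/2)^l/l!\ge k^{-2k}$ for $0\le l\le k$ and $s\ge r/2$, if $k_0$ is large. It follows that $F_k=1$ exactly at the $k$ points $u_q$ with $s=r_k$, $\varphi=2\pi q/k$, $z''=0$, and that

$$1-F_k(z)\ge c\min\big\{1,\ (s-r_k)^2+|z''|^2+k^{-2k}(1-\cos k\varphi)\big\}.\tag{5.2}$$

*Step 2. Choice of $k$.* Take $k=\lceil cm\rceil$ in cases (i) and (ii), and $k=\lceil c\rho/\log\rho\rceil$ in case (iii), with $c$ small and then $C$ large. We claim that, with probability tending to one, the variables $\xi_j=1/(1-F_k(Z_j))$ satisfy

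$$\sum_{j=1}^n\xi_j\le N/2.\tag{5.3}$$

By (5.2), $P(\xi_j>t)\le Ct^{-(d-1)/2}$, uniformly in $k$. By stochastic domination and the weak law of large numbers, the sum is at most $Cn$ if $d\ge4$, and at most $Cn\log n$ if $d=3$, with probability tending to one. This settles (i) and (ii).

If $d=3$, integration of (5.2) over the two variables $(s,z'')$ gives

$$E\xi_j\le C\Big\langle\log\Big(2+\frac{k^{2k}}{1-\cos k\varphi}\Big)\Big\rangle\le Ck\log k.$$

So $nE\xi_1\le N/4$ in case (iii). Passing to subsequences, we may assume that $k$ is constant or that $n/N\to0$. In the first case use the law of large numbers. In the second, truncation at $N$ and Chebyshev's inequality bound the probability that (5.3) fails by $Cn/N$.

*Step 3. Choice of the $x_i$.* Assume (5.3), and define the probability measure

$$\eta_0=\frac1N\sum_j\xi_j\delta_{Z_j}+\nu_0,$$

where $\nu_0$ spreads the remaining mass, which is at least $1/2$, equally over $u_1,\dots,u_k$. The function $P(\theta)=p(y(\theta)\mid\eta_0)$ satisfies the assumptions of Lemma 5.2 with $M$ depending only on $R$. Take $x_i=y(\theta_i)$, with the nodes of that lemma.

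Since $e^{-t^2/2}t^l\le\sqrt{l!}$, truncating the exponential series in $p(y(\theta)\mid z)$ at degree $L$ causes an error of at most $\sum_{l>L}R^l/\sqrt{l!}$, uniformly in $\theta$ and $z$. Take $L$ to be half the degree allowed in (5.1). Then (5.1) holds up to $O(\delta)$, where $\delta=m^{-c_1m}$ and $c_1>0$ depends only on $R$, for the following functions: $p(y(\cdot)\mid z)$, its mixtures over signed measures of bounded total variation, and the squares of these.

Applied to $P$ this gives $\lambda\langle GP\rangle=1+O(\delta)$. Because $\eta_0(1-F_k)=n/N$, we also have $\langle GP\rangle=\eta_0H=(m/N)\max H$. Hence, uniformly in $z$,

$$\frac1N\sum_{i=1}^m\frac{p(x_i\mid z)}{p(x_i\mid\eta_0)}=F_k(z)+O(\delta).\tag{5.4}$$

*Step 4. Every maximizer is close to $\eta_0$.* Let $\tilde\eta$ be a maximum likelihood estimator, and put

$$t_i=\frac{p(x_i\mid\tilde\eta)}{p(x_i\mid\eta_0)},\qquad w_j=\frac{\tilde\eta\{Z_j\}}{\eta_0\{Z_j\}}.$$

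Integrating (5.4) gives $\sum t_i=N\tilde\eta F_k+O(N\delta)$. By the definition of $\eta_0$, $\sum w_j=N(\tilde\eta-\nu)(1-F_k)$. Maximality gives $\sum\log t_i+\sum\log w_j\ge0$. Using $t-1-\log t\ge(\sqrt t-1)^2$, we find

$$\sum_i(\sqrt{t_i}-1)^2+\sum_j(\sqrt{w_j}-1)^2+N\nu(1-F_k)\le CN\delta.\tag{5.5}$$

All $t_i$ and $w_j$ are therefore $1+O(\sqrt{N\delta})$. So the function

$$\Delta(\theta)=p(y(\theta)\mid\nu)-p(y(\theta)\mid\nu_0)$$

is $O(\sqrt{N\delta})$ at every node. The quadrature formula for $\Delta^2$ yields $\langle\Delta^2\rangle=O(N\delta)$. Its Fourier coefficients thus satisfy

$$|(\nu-\nu_0)e_l|\le C\sqrt{N\delta}\qquad\text{for all }l.\tag{5.6}$$

*Step 5. Counting.* The balls of radius $r/k$ around the $u_q$ are disjoint and lie in $K$. Suppose that $\nu$ gives no mass to the ball around $u_q$, and consider

$$f(z)=\frac1k\sum_{l=0}^{k-1}\frac{e_l(z)}{e_l(u_q)}.$$

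This function equals one at $u_q$ and zero at the other $k-1$ points. Its supremum norm and Lipschitz constant are at most $Ck^{2k}$.

Let $D(z)$ be the minimum of $1$ and the distance from $z$ to $\{u_1,\dots,u_k\}$. Outside the ball we have $|f|\le Ck^{2k+1}D$, and (5.2) gives $D^2\le Ck^{2k}(1-F_k)$. By (5.5), (5.6), and the Cauchy–Schwarz inequality,

$$\frac1{2k}\le\nu_0f\le\nu|f|+|(\nu-\nu_0)f|\le Ck^{3k+1}\sqrt{N\delta}.$$

Since $N\le2m$, this is impossible for large $m$ if $k\le c_1m/8$. Hence $\nu$ charges each of the $k$ balls. ∎

**EXAMPLE 2 (Overstated Noise).** An extra support point can also appear without any tuning of the $x_i$ to the $Z_j$. It suffices that the indirect observations are numerous and less dispersed than the kernel allows.

**THEOREM 5.3.** *Let $d\ge3$, let $\eta$ have a bounded density, and let $\tau<1$. There is $\rho_0$ with the following property. If $m/n\to\rho\in(\rho_0,\infty)$, and $x_1,\dots,x_m$ are independent of the $Z_j$ and satisfy $|x_i|\le\tau$, then with probability tending to one $\tilde\eta$ has exactly one extra support point, and its mass is at least $1/2$.*

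*Proof.* Condition on the $x_i$. Write $F(z)=e^{-|z|^2/2}\sum c_ie^{x_i\cdot z}$, with $c_i=1/(Np(x_i\mid\tilde\eta))$. By strict concavity of the logarithm, the $c_i$ are the same for every maximizer. The Hessian of $\log F$ is at most $-(1-\tau^2)$ times the identity. So $F$ has a unique maximizer $v$, which carries $\nu$, and

$$V(z)\ge c\min\{1,|z-v|^2\}.\tag{5.7}$$

The point $v$ is the fixed point of the map

$$z\to\frac{\sum c_ix_ie^{x_i\cdot z}}{\sum c_ie^{x_i\cdot z}},$$

which takes values in the ball of radius $\tau$ and is a contraction with constant $\tau^2$.

Let $\eta'$ and $v_j$ be the estimator and the maximizer obtained when $Z_j$ is deleted, and put $t_i=p(x_i\mid\eta')/p(x_i\mid\tilde\eta)$. Integrate (2.2) against $\eta'$, integrate its analogue for $\eta'$ against $\tilde\eta$, and add. The terms from each remaining direct observation sum to at least $2$, so

$$\sum_i(t_i+1/t_i-2)\le1.$$

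Thus $m^{-1}\sum|1/t_i-1|\le Cm^{-1/2}$.

By (2.1),

$$N^{-1}\sum_le^{-|Z_l|-|Z_l|^2/2}\le p(x_i\mid\tilde\eta)\le e^{1/2}.$$

With probability tending to one the $c_i$ are therefore within a constant factor of each other. Deleting $Z_j$ then changes the contraction by $O(m^{-1/2})$, and so $\max_j|v-v_j|=O(m^{-1/2})$.

Because $v_j$ is independent of $Z_j$,

$$P\big(|Z_j-v_j|\le2n^{-2/5}\text{ for some }j\big)\le Cn^{1-2d/5}\to0.$$

Hence, with probability tending to one, all $|Z_j-v|\ge n^{-2/5}$, and by (5.7)

$$\sum_j\frac1{V(Z_j)}\le C\sup_{|u|\le\tau}\sum_j\big(1+|Z_j-u|^{-2}\wedge n^{4/5}\big).$$

The summands have bounded means, since $d\ge3$. By Chernoff's bound and a net of polynomial size, the right side is at most $C_2n$ with probability tending to one, where $C_2$ does not depend on $\rho$. By (2.1), $\nu\{v\}\ge1-C_2n/N$. Take $\rho_0=2C_2$. ∎
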